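# A SHORT CONVERGENCE PROOF FOR A NON-INTERIOR POINT ALGORITHM FOR NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Sun established three convergence theorems for a modification of the Hotta-Yoshise non-interior point algorithm. They concern complementarity problems defined by a continuously differentiable $P_0$-function that have a strictly feasible point and satisfy a properness condition. The algorithm depends on a parameter $t\in[0,1)$ and converges globally. For $t=0$ its merit function decreases at a global linear rate if the inverse Jacobians at the iterates are bounded. For $t\in(0,1)$ it converges with Q-order $1+t$ if, at an accumulation point, the Jacobian exists and is nonsingular and a local quadratic remainder bound holds. We give a short, self-contained proof of all three theorems under the original assumptions. It rests on one sufficient condition for a step to be accepted and one elementary inequality for the Euclidean norm.

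*1991 Mathematics Subject Classification.* Primary 90C33; Secondary 90C30, 65H10.

*Key words and phrases.* Nonlinear complementarity problem, non-interior point method, smoothing function, linear convergence, superlinear convergence.

## 1. Introduction

Let $f:\Re^n\to\Re^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for vectors $x,y\in\Re^n$ with

$$y=f(x),\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0 .$$

Many non-interior point methods for this problem use the Chen-Harker-Kanzow-Smale function [4, 10, 15]

$$\phi(\mu,a,b):=a+b-\sqrt{(a-b)^2+4\mu^2}.$$

For $z=(u,x,y)\in\Re^{3n}$ put

$$F(z):=\begin{bmatrix}u\\ V(z)\end{bmatrix},\qquad V(z):=\begin{bmatrix}\big(\phi(u_i,x_i,y_i)\big)_{i=1}^n\\ y-f(x)\end{bmatrix}.$$

Since $\phi(0,a,b)=2\min\{a,b\}$, we have $F(z)=0$ exactly when $u=0$ and $(x,y)$ solves the NCP. The mapping $F$ is continuous. It is continuously differentiable on the open set where $(x_i-y_i,2u_i)\neq0$ for every $i$, and in particular where $u>0$.

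All norms below are Euclidean or induced by the Euclidean norm. For an increment $h=(h^u,h^x,h^y)$ we write

$$R(z,h):=F(z+h)-F(z)-F'(z)h .$$

**Lemma 1.** *If $z=(u,x,y)$ with $u>0$, then for every $h\in\Re^{3n}$,*

$$\|R(z,h)\|\le\frac{\|h\|^2}{\min_i u_i}+\|h\|\max_{\|\xi\|\le\|h\|}\|f'(x+\xi)-f'(x)\|. \tag{1}$$

*Proof.* For vectors $p\ne0$ and $q$ we have $p^T(p+q)\le\|p\|\,\|p+q\|\le\frac12(\|p\|^2+\|p+q\|^2)$. Dividing by $\|p\|$ and rearranging gives

$$0\le\|p+q\|-\|p\|-\frac{p^Tq}{\|p\|}\le\frac{\|q\|^2}{2\|p\|}. \tag{2}$$

Take $p=(x_i-y_i,2u_i)$ and $q=(h^x_i-h^y_i,2h^u_i)$. Since $\phi(\mu,a,b)=a+b-\|(a-b,2\mu)\|$, the middle term of (2) equals $-R_{n+i}(z,h)$. Also $\|p\|\ge2u_i$ and $\|q\|^2\le4\|(h^u_i,h^x_i,h^y_i)\|^2$. Summing over $i$ bounds the second block of $R(z,h)$ by the first term in (1). The first block is zero. The third is $-\int_0^1[f'(x+sh^x)-f'(x)]h^x\,ds$, which is bounded by the second term. □

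Hotta and Yoshise [9] introduced a globally convergent Newton-type method whose residuals are confined to a cone around the initial residual. Qi and Sun [13] adapted it to the mapping $F$ above and let the centering parameter depend on the merit function. They proved global convergence, a global linear rate and, as their main result, Q-order $1+t$. These are Theorems 1, 2 and 3 of [13]. They are restated below, with their hypotheses, under the same numbers. Convergence rates for related methods appear in [2, 3, 5, 8, 14], but those papers treat different algorithms. For the theorems considered here we know of no proof other than that of [13].

Our proof follows a single vector $d_k(\alpha)$, the linearization error of a step of length $\alpha$ divided by the coefficient of its centering term. The step is accepted whenever $\|d_k(\alpha)\|$ is below a fixed constant. The rest consists of showing that $d_k(\alpha)\to0$ in three situations:

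- $\alpha\to0$ with $k$ fixed, which makes the algorithm well defined;
- $\alpha\to0$ uniformly in $k$, which gives the linear rate and, by contradiction, global convergence;
- $\alpha=1$ and $k\to\infty$, which gives the superlinear rate.

This removes most of the work in [13]. There the two line search conditions are verified three times, in (16)–(22), (35)–(40) and (51)–(57); here they are verified once. Global convergence is proved there by a separate limiting argument and then used for the linear rate; here both follow from one step length bound. Inequality (2) replaces the computation and double integration of the Hessian of $\phi$. Finally, the results on the range of $V$ and on $P_0$-matrices that [13] imports are replaced by two short direct arguments.

Several ingredients are not new. The cone and the merit function come from [9]. The use of convexity together with the splitting (8) below is in the proof of [13, Proposition 1], which follows [9]. Inequality (2) is standard, and its left half is the concavity of $\phi$ used in [3]. The argument of Section 5 follows the pattern of inexact Newton theory [6, 7], with the centering term as the residual; for interior point methods this viewpoint appears in [1]. Our contribution is the shorter route to the theorems. No cited result is needed in the proofs.

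Section 2 states the algorithm and the acceptance condition. Sections 3, 4 and 5 treat global, global linear and superlinear convergence, respectively.

## 2. The algorithm and its line search

Fix $\bar z=(\bar u,\bar x,\bar y)$ with $\bar w:=F(\bar z)\in\Re^n_{++}\times\Re^n_{--}\times\Re^n_{++}$. For example, take any $\bar x$, any $\bar y>f(\bar x)$, and all $\bar u_i$ large. Fix also $\tau$ with $0<\tau<\min_i|\bar w_i|$. Let

$$\ell(w):=\bar w^Tw/\|\bar w\|^2,\qquad \Pi w:=w-\ell(w)\bar w,$$

so that $\Pi$ is the orthogonal projection onto $\bar w^\perp$. Define

$$C:=\{w\in\Re^{3n}:\|\Pi w\|\le\tau\ell(w)\},\qquad \Omega:=\{w\in C:\ell(w)\le1\},\qquad \psi(z):=\ell(F(z)).$$

The set $C$ is a closed convex cone. Every $w\in C$ satisfies $\ell(w)\ge0$ and $\|w-\ell(w)\bar w\|\le\tau\ell(w)$. By the choice of $\tau$, it follows that $\Omega$ is a compact subset of $\Re^n_+\times\Re^n_-\times\Re^n_+$, and that every $z$ with $F(z)\in C$ satisfies

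$$\|\bar w\|\psi(z)\le\|F(z)\|\le2\|\bar w\|\psi(z), \tag{3}$$

$$(\bar u_i-\tau)\psi(z)\le u_i\le(\bar u_i+\tau)\psi(z),\qquad i=1,\dots,n. \tag{4}$$

The first inequality in (3) is the Cauchy-Schwarz inequality.

Assumptions 1–4 of this paper are Assumptions 2–5 of [13]. Sufficient conditions for them are given there and are not needed here.

**Assumption 1.**

(i) *$f$ is a $P_0$-function: whenever $x\ne x'$, some index $i$ has $x_i\ne x_i'$ and $(x_i-x_i')(f_i(x)-f_i(x'))\ge0$.*

(ii) *Some $x^0>0$ has $f(x^0)>0$.*

(iii) *The set $\{z\in\Re^n_+\times\Re^{2n}:F(z)\in D\}$ is bounded for each compact $D\subset\Re^n_+\times V(\Re^n_{++}\times\Re^{2n})$.*

The next two lemmas are known. The first uses the formula by which a starting point is constructed in [9]. The second merges the usual arguments about $P_0$-functions and $P_0$-matrices [11, 12].

**Lemma 2.** *Under Assumption 1, the set $S:=F^{-1}(\Omega)$ is compact.*

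*Proof.* The set $S$ is closed. By (iii) it suffices to show that every $(v,r)\in\Re^n_-\times\Re^n_+$ lies in $V(\Re^n_{++}\times\Re^{2n})$. Put $x:=x^0>0$, $y:=f(x^0)+r>0$ and

$$u_i:=\sqrt{(x_i-v_i/2)(y_i-v_i/2)}>0.$$

Then $(x_i-y_i)^2+4u_i^2=(x_i+y_i-v_i)^2$ and $x_i+y_i-v_i>0$, so $V(u,x,y)=(v,r)$. □

**Lemma 3.** *If $f$ is a $P_0$-function and $u>0$, then $F'(u,x,y)$ is nonsingular.*

*Proof.* Suppose $F'(u,x,y)h=0$. Then $h^u=0$, $h^y=f'(x)h^x$, and

$$(1-s_i)h^x_i+(1+s_i)h^y_i=0,\qquad s_i:=\frac{x_i-y_i}{\sqrt{(x_i-y_i)^2+4u_i^2}}\in(-1,1).$$

Thus $h^x_i\,(f'(x)h^x)_i<0$ for every $i$ with $h^x_i\ne0$. For small $\lambda>0$, all these indices satisfy $h^x_i\,[f_i(x+\lambda h^x)-f_i(x)]<0$. The $P_0$ property therefore forces $h^x=0$, and so $h=0$. □

The method of [13] reads as follows.

**Algorithm 1.**

*Step 0.* Fix $\delta,\gamma\in(0,1)$ and $t\in[0,1)$. Start with $z^1:=\bar z$ and $k:=1$.

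*Step 1.* Stop if $F(z^k)=0$. Otherwise put $\psi_k:=\psi(z^k)$ and $\beta_k:=\min\{\gamma,\psi_k^t\}$.

*Step 2.* Solve

$$F'(z^k)\Delta z^k=-F(z^k)+\beta_k\psi_k\bar w. \tag{5}$$

*Step 3.* Call $\alpha\in(0,1]$ *acceptable* if

$$F(z^k+\alpha\Delta z^k)\in\Omega\quad\text{and}\quad\psi(z^k+\alpha\Delta z^k)\le[1-\alpha(1-\beta_k)/2]\,\psi_k. \tag{6}$$

Let $\alpha_k$ be the first acceptable number among $1,\delta,\delta^2,\dots$

*Step 4.* Put $z^{k+1}:=z^k+\alpha_k\Delta z^k$, increase $k$ by one and return to Step 1.

The quantity that governs the line search is

$$d_k(\alpha):=\frac{R(z^k,\alpha\Delta z^k)}{\alpha\beta_k\psi_k},\qquad\alpha\in(0,1]. \tag{7}$$

By (5),

$$F(z^k+\alpha\Delta z^k)=(1-\alpha)F(z^k)+\alpha\beta_k\psi_k\,[\bar w+d_k(\alpha)]. \tag{8}$$

The first block of $R$ vanishes, so (8) contains the relation

$$u^{k+1}=(1-\alpha_k)u^k+\alpha_k\beta_k\psi_k\bar u. \tag{9}$$

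**Proposition 1.** *Let $f$ be a $P_0$-function. Then Algorithm 1 generates an infinite sequence with $z^k\in S$, $u^k>0$ and $0<\psi_{k+1}<\psi_k\le1$. At every iteration, $\alpha\in(0,1]$ is acceptable provided that*

$$\|d_k(\alpha)\|\le(1-\gamma)\tau/2. \tag{10}$$

*Proof.* Suppose $z^k\in S$ and $u^k>0$, as is the case for $k=1$. Then $F(z^k)\ne0$ and $0<\psi_k\le1$ by (3), and $\Delta z^k$ exists by Lemma 3.

Let $d:=d_k(\alpha)$ satisfy (10). Then $|\ell(d)|\le\|d\|/\|\bar w\|\le(1-\gamma)/2<1/2$, and hence

$$\|\Pi(\bar w+d)\|\le\|d\|\le\tau/2\le\tau\,\ell(\bar w+d).$$

So $\bar w+d\in C$. As $C$ is a convex cone, (8) gives $F(z^k+\alpha\Delta z^k)\in C$. Next, apply $\ell$ to (8) and use $\beta_k\ell(d)\le(1-\gamma)/2\le(1-\beta_k)/2$ to get

$$\psi(z^k+\alpha\Delta z^k)=[1-\alpha(1-\beta_k)+\alpha\beta_k\ell(d)]\,\psi_k\le[1-\alpha(1-\beta_k)/2]\,\psi_k<1 .$$

Both parts of (6) follow.

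Since $F$ is differentiable at $z^k$, we have $d_k(\alpha)\to0$ as $\alpha\to0$. Hence $\alpha_k$ exists. Now (6) gives $z^{k+1}\in S$ and $\psi_{k+1}<\psi_k$, while (9) gives $u^{k+1}>0$. This completes the induction. □

From (3) and (5) we also obtain

$$\|\Delta z^k\|\le3\|\bar w\|\,\|F'(z^k)^{-1}\|\,\psi_k. \tag{11}$$

## 3. Global and monotone convergence

We first bound the step lengths from below.

**Proposition 2.** *Let Assumption 1 hold, and suppose that $\sup_k\|F'(z^k)^{-1}\|<\infty$ and $\underline\beta:=\inf_k\beta_k>0$. Then there is $\underline\alpha\in(0,1]$ such that, for all $k\ge1$,*

$$\alpha_k\ge\underline\alpha\qquad\text{and}\qquad\psi_{k+1}\le[1-\underline\alpha(1-\gamma)/2]\,\psi_k.$$

*Proof.* By (11) and (4) there are constants $M,m>0$ with $\|\Delta z^k\|\le M\psi_k\le M$ and $\min_iu^k_i\ge m\psi_k$ for all $k$. Put

$$\omega(s):=\max\{\|f'(x+\xi)-f'(x)\|:(u,x,y)\in S,\ \|\xi\|\le s\}.$$

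Since $S$ is compact and $f'$ is continuous, $\omega(s)\to0$ as $s\to0$. Lemma 1 with $h=\alpha\Delta z^k$ gives

$$\|d_k(\alpha)\|\le\frac1{\underline\beta}\left(\frac{\alpha M^2}{m}+M\omega(\alpha M)\right).$$

The right side does not depend on $k$ and tends to $0$ with $\alpha$. So one fixed power $\underline\alpha$ of $\delta$ satisfies (10) at every iteration, and $\alpha_k\ge\underline\alpha$. The second claim follows from (6) and $\beta_k\le\gamma$. □

**Theorem 1.** *Let Assumption 1 hold and let $t\in[0,1)$. Then*

(i) *$\{z^k\}$ is bounded;*

(ii) *$\{\psi_k\}$ decreases monotonically to $0$;*

(iii) *$u^k\to0$, and all accumulation points of $\{(x^k,y^k)\}$ solve the NCP.*

*Proof.* Part (i) and the monotonicity in (ii) follow from Lemma 2 and Proposition 1.

Suppose that $\psi_k\ge\eta>0$ for all $k$. Then $\beta_k\ge\min\{\gamma,\eta^t\}$, and the iterates lie in the compact set $\{z\in S:\psi(z)\ge\eta\}$. On this set $u>0$ by (4). So $F'$ is continuous and nonsingular there, and its inverse is bounded. Proposition 2 now gives $\psi_k\to0$, a contradiction. This proves (ii).

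By (3), $F(z^k)\to0$, and (iii) follows from the continuity of $F$. □

## 4. Global linear convergence

**Assumption 2.** $\sup_k\|F'(z^k)^{-1}\|<\infty$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $t=0$. Then there is $c\in(0,1)$ with*

$$\psi_{k+1}\le c\,\psi_k\qquad\text{for all }k\ge1.$$

*If in addition $\theta:=\max_i\gamma\bar u_i/(\bar u_i-\tau)<1$, then there is $\bar c\in(0,1)$ with*

$$u^{k+1}_i\le\bar c\,u^k_i\qquad\text{for all }k\ge1\text{ and }i=1,\dots,n.$$

*Proof.* Here $\beta_k=\gamma$ for all $k$, so Proposition 2 gives the first claim. By (4), $\gamma\psi_k\bar u_i\le\theta u^k_i$. Hence (9) yields

$$u^{k+1}_i\le[1-\alpha_k(1-\theta)]\,u^k_i\le[1-\underline\alpha(1-\theta)]\,u^k_i,$$

which is the second claim. □

## 5. Superlinear convergence

Let $z^*=(u^*,x^*,y^*)$ be an accumulation point of $\{z^k\}$.

**Assumption 3.** *$F$ is differentiable at $z^*$, with nonsingular Jacobian.*

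**Assumption 4.** *There are $L>0$ and a closed ball $B$ of positive radius centered at $z^*$ such that $\|R(z,z'-z)\|\le L\|z'-z\|^2$ for all $z,z'\in B$.*

**Theorem 3.** *Let Assumption 1 hold, let $t\in(0,1)$, and let Assumptions 3 and 4 hold at an accumulation point $z^*$ of $\{z^k\}$. Then $z^k\to z^*$, and*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^{1+t}),\qquad\psi_{k+1}=O(\psi_k^{1+t}),\qquad u^{k+1}_i=O\big((u^k_i)^{1+t}\big),\quad i=1,\dots,n.$$

*Proof.* We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$. All implied constants are independent of $k$.

By Theorem 1, $\psi_k\to0$ and $F(z^*)=0$; in particular $u^*=0$. The function $\phi(0,a,b)=2\min\{a,b\}$ is not differentiable where $a=b$. So Assumption 3 forces $x_i^*\ne y_i^*$ for all $i$, and $F$ is continuously differentiable near $z^*$. Since $F'(z^*)$ is nonsingular, we may shrink $B$ so that, on $B$, the inverse $F'(z)^{-1}$ is bounded and $\|F(z)\|\asymp\|z-z^*\|$. Then (3) and (11) give

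$$\|z^k-z^*\|\asymp\psi_k\quad\text{and}\quad\|\Delta z^k\|=O(\psi_k)\qquad\text{whenever }z^k\in B. \tag{12}$$

Because $\psi_k\to0$, (12) shows that for large $k$, if $z^k\in B$ then the whole segment from $z^k$ to $z^k+\Delta z^k$ lies in $B$. In particular $z^{k+1}\in B$. The sequence visits $B$ infinitely often, so these segments lie in $B$ for all large $k$. By (12), $z^k\to z^*$.

For large $k$ we have $\beta_k=\psi_k^t$, and Assumption 4 and (12) give

$$\|d_k(1)\|\le\frac{L\|\Delta z^k\|^2}{\psi_k^{1+t}}=O(\psi_k^{1-t})\to0 .$$

By Proposition 1, $\alpha_k=1$ for all large $k$. Applying $\ell$ to (8) we find

$$\psi_{k+1}=\psi_k^{1+t}\,[1+\ell(d_k(1))]=\psi_k^{1+t}\,[1+o(1)]. \tag{13}$$

Finally, $\|z^k-z^*\|\asymp\psi_k\asymp u^k_i$ by (12) and (4). So (13) gives all three estimates. □

**Remark 1.** Under the hypotheses of Theorem 3, the order $1+t$ is exact, since (13) says that $\psi_{k+1}/\psi_k^{1+t}\to1$. Assumption 4 was used only to obtain $d_k(1)\to0$. The same proof therefore works if the exponent $2$ in that assumption is replaced by any exponent greater than $1+t$.

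## References

1. S. Bellavia, "Inexact interior-point method", *Journal of Optimization Theory and Applications, 96* (1998), 109–121.
2. J. Burke and S. Xu, "The global linear convergence of a noninterior path-following algorithm for linear complementarity problems", *Mathematics of Operations Research, 23* (1998), 719–734.
3. J. Burke and S. Xu, "A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem", *Mathematical Programming, 87* (2000), 113–130.
4. B. Chen and P.T. Harker, "A non-interior-point continuation method for linear complementarity problems", *SIAM Journal on Matrix Analysis and Applications, 14* (1993), 1168–1190.
5. B. Chen and N. Xiu, "A global linear and local quadratic noninterior continuation method for nonlinear complementarity problems based on Chen-Mangasarian smoothing functions", *SIAM Journal on Optimization, 9* (1999), 605–623.
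6. R.S. Dembo, S.C. Eisenstat, and T. Steihaug, "Inexact Newton methods", *SIAM Journal on Numerical Analysis, 19* (1982), 400–408.
7. S.C. Eisenstat and H.F. Walker, "Globally convergent inexact Newton methods", *SIAM Journal on Optimization, 4* (1994), 393–422.
8. L.T.K. Hien and C.B. Chua, "A global linear and local superlinear/quadratic inexact non-interior continuation method for variational inequalities", arXiv:1802.02563, 2018.
9. K. Hotta and A. Yoshise, "Global convergence of a class of non-interior point algorithms using Chen-Harker-Kanzow-Smale functions for nonlinear complementarity problems", *Mathematical Programming, 86* (1999), 105–133.
10. C. Kanzow, "Some noninterior continuation methods for linear complementarity problems", *SIAM Journal on Matrix Analysis and Applications, 17* (1996), 851–868.
11. M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer-Verlag, Berlin, 1991.
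12. J.J. Moré and W.C. Rheinboldt, "On P- and S-functions and related classes of n-dimensional nonlinear mappings", *Linear Algebra and its Applications, 6* (1973), 45–68.
13. L. Qi and D. Sun, "Improving the convergence of non-interior point algorithms for nonlinear complementarity problems", *Mathematics of Computation, 69* (2000), 283–304.
14. L. Qi, D. Sun, and G. Zhou, "A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities", *Mathematical Programming, 87* (2000), 1–35.
15. S. Smale, "Algorithms for solving equations", *Proceedings of the International Congress of Mathematicians* (1986), Berkeley, California, pp. 172–195.
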